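\documentclass[a4paper]{article}
\usepackage{times,cite}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\M{\mathcal{M}}
\newcommand\I{\mathcal{I}}
\newcommand\vl{\boldsymbol{l}}
\newcommand\vm{\boldsymbol{m}}
\newcommand\vb{\boldsymbol{b}}
\newcommand\one{\boldsymbol{1}}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{How sparse grids lose the control constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal control problems with a continuous, strongly convex objective on the
unit cube in dimension $d\ge2$. The control is discretized by Lagrange elements of fixed degree
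on regular sparse grids, and the bounds are imposed on its nodal values.
In $L^2$, a sign constraint or a pair of constant bounds $u_a<u_b$ disappears in the limit:
the discrete solutions converge \emph{strongly} to the \emph{unconstrained} minimizer, even for degree one.
For a sign constraint in $H^s$, $0\le s<3/2$, all weak limits of discrete feasible points are feasible
\emph{if and only if} $s>\lfloor d^2/4\rfloor/(2d)$.
For a model obstacle problem with non-zero multiplier, we find the exact order of
convergence for $d\le7$ and show that convergence to the solution fails for $d\ge8$.
\end{abstract}

\section{Introduction}

This note is concerned with the optimal control problem
\begin{equation}\label{P}
 \min_{u\in H^s(\Omega)} J(u) \quad\text{subject to } u\ge0,
\end{equation}
where $\Omega=(0,1)^d$, $d\ge2$, $0\le s<3/2$, and $H^0=L^2$.
The objective $J:H^s(\Omega)\to\R$ is continuous and strongly convex.
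Examples are the reduced cost of a linear-quadratic control problem with Tikhonov term
and, for $s=1$, the energy of an obstacle problem.
We write $K$ for the feasible set, $\bar u$ for the solution of \eqref{P},
and $\hat u$ for the unconstrained minimizer of $J$.

A simple way to discretize $u\ge0$ is to ask for non-negative coefficients in a Lagrange basis.
D.~Wachsmuth and G.~Wachsmuth \cite{WW} proved that weak limits in $L^2$ are then feasible if the basis
functions have non-negative integrals over the cells. For simplicial Lagrange elements which violate this
condition, they gave a problem whose discrete solutions have a non-feasible weak limit.
Negative integrals also occur for the Lagrange bases of sparse grids \cite{BG}, already for degree one.
These bases do not come from a reference element, so neither result of \cite{WW} applies.
We ask what remains of the constraint in this case. The answer depends on the exponent
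\[
 s_d:=\max_{1\le j\le d-1}\frac{j\,(d-j)}{2d}=\frac{\lfloor d^2/4\rfloor}{2d}.
\]
On regular sparse grids, and for every fixed degree, the discrete solutions converge to $\bar u$ if $s>s_d$,
and to $\hat u$ if $s<s_d$. For $s=s_d$, the constraint is inherited by strong limits but not by weak limits
(Theorems \ref{thm:super} and \ref{thm:sub}).
In $L^2$, two-sided bounds are lost as well, and the sign constraint is lost for all exhausting sequences of
downward closed index sets which keep a vanishing fraction of the full grid (Section \ref{sec:L2}).
Since $s_8=1$, the critical dimension for the obstacle problem is eight (Section \ref{sec:obst}).

It is well known that sparse grid interpolation does not preserve bounds; see \cite{BGGK} for the
consequences for Hamilton--Jacobi--Bellman equations and \cite{FP} for a remedy by additional points.
We are not aware of earlier work on the limits of the discrete feasible sets.
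Sparse grids are covered by few coordinate hyperplanes, a fact which underlies lower bounds for cubature
\cite[Section 4.3]{Tem}. We use coverings by affine subspaces of all codimensions.
The three regimes are analogous to those found by Cioranescu and Murat \cite{CM} for small holes and obstacles.
The combination technique, in which separate problems are solved on several full grids, is a different method and is not studied here.

\section{Discretization}

Fix a degree $k\ge1$. The norm of $H^s(\Omega)$ is $\norm{\cdot}_s$.
Constants $c,C>0$ depend only on $d$, $k$, $s$ and on their subscripts, and $a\asymp b$ means $c\,b\le a\le C\,b$.
For a multi-index $\vl$, let $|\vl|$ be the sum and $|\vl|_\infty$ the maximum of its entries.
We set $\one:=(1,\dots,1)$ and $u^-:=\max\{-u,0\}$. The discretization is built as follows.
\begin{enumerate}[label=\bf(A\arabic*),itemindent=*]
\item\label{A1} For $l\in\N_0$, $V_l$ is the space of continuous piecewise polynomials of degree at most $k$
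on the uniform mesh of $[0,1]$ of width $2^{-l}$. Its nodes are $X_l:=\{i/(k2^l):0\le i\le k2^l\}$, and $I_l$ is the
interpolation operator. The level $\lev(\xi)$ of a node is the least $l$ with $\xi\in X_l$.
Tensor products are denoted by $V_{\vl}$, $X_{\vl}$, $I_{\vl}$, and $\lev$ acts componentwise.
\item\label{A2} With $\Lambda_n:=\{\vl\in\N_0^d:|\vl|\le n\}$, the regular sparse grid and its space are
$G_n:=\bigcup_{\vl\in\Lambda_n}X_{\vl}$ and $U_n:=\sum_{\vl\in\Lambda_n}V_{\vl}$.
\item\label{A3} $J_n:U_n\to\R$ is continuous, and $|J_n(u)-J(u)|\le\eta_n\,(1+\norm{u}_s^2)$ on $U_n$ with $\eta_n\to0$.
\end{enumerate}
Assumption \ref{A3} allows for a discretized state equation.
The set $G_n$ is unisolvent for $U_n$ and has $\asymp n^{d-1}2^n$ points.
With $\Delta_l:=I_l-I_{l-1}$ and $I_{-1}:=0$, the interpolation operator is
\begin{equation}\label{smolyak}
 \I_n=\sum_{|\vl|\le n}\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d}
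 =\sum_{q=0}^{d-1}(-1)^q\binom{d-1}{q}\sum_{|\vl|=n-q}I_{\vl},
\end{equation}
see \cite{BNR,BG}. For instance, if $d=2$ and $k=1$, the second formula shows that the Lagrange function of an
interior node $x$ with $|\lev(x)|=n-q$ has the integral $(1-q)\,2^{-n}$. The discrete problem reads
\begin{equation}\label{Pn}
 \min J_n(u_n)\quad\text{subject to } u_n\in K_n:=\{u\in U_n: u(x)\ge0\ \ \forall x\in G_n\}.
\end{equation}
For large $n$ it has a global solution $\bar u_n$, since $J$ grows at least quadratically.

For closed convex sets $F_n\subset U_n$ and $F\subset H^s(\Omega)$, we write $F_n\to F$ for convergence in the sense of
Mosco \cite{Mosco}: each $u\in F$ is a strong limit of points $u_n\in F_n$, and all weak accumulation points of
sequences $u_n\in F_n$ lie in $F$.
In this case, minimizers $u_n^*$ of $J_n$ on $F_n$ converge strongly to the minimizer $u^*$ of $J$ on $F$.
Indeed, they are bounded and satisfy $\limsup J(u_n^*)\le J(u^*)$ by \ref{A3}. Hence $u_n^*\rightharpoonup u^*$, and
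strong convexity at the midpoint $(u_n^*+u^*)/2$ gives strong convergence.
Note also that $u$ is a strong limit if and only if $\dist(u,F_n)\to0$, so the set of strong limits is closed.

We need some standard tools. Let $Q_t$ be the $L^2(0,1)$-projection onto $V_t$,
$P_t:=Q_t\otimes\dots\otimes Q_t$, and $P_{-1}:=0$. For $0\le s<3/2$, one has the multilevel norm equivalence \cite{Oswald}
\begin{equation}\label{equiv}
 \norm{u}_s^2\asymp\sum_{t\ge0}4^{st}\,\norm{(P_t-P_{t-1})u}_0^2\qquad\forall u\in H^s(\Omega).
\end{equation}
In particular, $\norm{v}_s\le C\,2^{st}\norm{v}_0$ on $V_{t\one}$. For $s>0$ and finitely many $v_t\in V_{t\one}$, we even have
\begin{equation}\label{sum}
 \Bigl\lVert\sum_t v_t\Bigr\rVert_s^2\le C\sum_t4^{st}\,\norm{v_t}_0^2.
\end{equation}
This follows from \eqref{equiv}, the bound
$2^{sm}\norm{(P_m-P_{m-1})\sum_tv_t}_0\le\sum_{t\ge m}2^{-s(t-m)}\,2^{st}\norm{v_t}_0$, and Young's convolution inequality.

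Let $\Pi_r$ be the piecewise \emph{linear} interpolation at the points $i\,2^{-r}$, with tensor products $\Pi_{\vl}$. Then
\begin{equation}\label{positive}
 \Pi_{\vl}u\ge0\text{ in }\Omega\qquad\forall u\in K_n,\ \vl\in\Lambda_n.
\end{equation}
Inverse estimates on the cells give, for $v\in V_t$,
\begin{equation}\label{Pi}
 \norm{\Pi_rv}_0\le C\,2^{(t-r)/2}\norm{v}_0\quad\text{if }t\ge r,\qquad
 \norm{v-\Pi_rv}_0\le C\,4^{t-r}\norm{v}_0\quad\text{if }t\le r.
\end{equation}
We will apply such estimates in each variable separately.

Finally, let $\M$ be the space of continuous functions that are piecewise multilinear on some uniform dyadic mesh of $\Omega$.
Each $v\in\M$ lies in $U_n$ for large $n$.
For smooth $\varphi$, we have $\norm{\Pi_{(t+1)\one}\varphi-\Pi_{t\one}\varphi}_s\le C_\varphi2^{(s-2)t}$, so that
$\Pi_{t\one}\varphi\to\varphi$ in $H^s(\Omega)$.
By dilation and mollification, it follows that $\M$ is dense in $H^s(\Omega)$ and that $\M\cap K$ is dense in $K$. Therefore,
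\begin{equation}\label{recovery}
 \text{every $u\in K$ is a strong limit of points $u_n\in K_n$.}
\end{equation}

\section{Convergence of discrete approximations for $s>s_d$}

In this section and the next one, we assume $0<s<3/2$.
The finest isotropic full grid in $G_n$ has the level $r:=\lfloor n/d\rfloor$, and we abbreviate $\Pi:=\Pi_{r\one}$.
The violation of the constraint will be measured by
\begin{equation}\label{eps}
 \varepsilon_n^2:=\sum_{j=1}^{d-1}\ \sum_{t=r}^{\lfloor n/j\rfloor}a_{j,t},\qquad a_{j,t}:=2^{j(t-r)-2st}.
\end{equation}
The inner sums are geometric, and therefore
\begin{equation}\label{cases}
 \sum_{t=r}^{\lfloor n/j\rfloor}a_{j,t}\asymp
 \begin{cases}
  2^{-2sn/d}&\text{if }j<2s,\\
  n\,2^{-2sn/d}&\text{if }j=2s,\\
  2^{n\,(1-j/d-2s/j)}&\text{if }j>2s.
 \end{cases}
\end{equation}
The last exponent has the sign of $j(d-j)/(2d)-s$, and $s\le j(d-j)/(2d)$ implies $j>2s$. Hence
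\begin{equation}\label{regimes}
 \varepsilon_n\to0\ \text{ if }s>s_d,\qquad
 \varepsilon_n\asymp1\ \text{ if }s=s_d,\qquad
 \varepsilon_n\to\infty\ \text{ if }s<s_d.
\end{equation}
We will twice use the following count of multi-indices $\vm\in\N_0^j$:
\begin{equation}\label{count}
 \#\{\vm: |\vm|_\infty=t,\ |\vm|=jt-q\}\le(q+1)^{j-1}.
\end{equation}
It holds because the numbers $t-m_i$ are non-negative and add up to $q$.

\begin{lemma}\label{lem:upper}
For all $u\in U_n$, we have $\norm{u-\Pi u}_0\le C\,\varepsilon_n\norm{u}_s$.
\end{lemma}
\begin{proof}
By \eqref{Pi}, \eqref{equiv} and $s<2$,
\[
 \norm{P_ru-\Pi P_ru}_0\le C\sum_{t\le r}4^{t-r}\norm{(P_t-P_{t-1})u}_0\le C\,2^{-sr}\norm{u}_s,
\]
and $4^{-sr}=a_{1,r}\le\varepsilon_n^2$. It remains to treat $u-P_ru$.

Set $E_r:=Q_r$ and $E_m:=Q_m-Q_{m-1}$ for $m>r$. For $\vl\ge r\one$, let
$u_{\vl}:=(E_{l_1}\otimes\dots\otimes E_{l_d})\,u\in V_{\vl}$.
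These functions are mutually orthogonal. For $t>r$, those with $|\vl|_\infty=t$ add up to $(P_t-P_{t-1})u$.
Thus $u-P_ru=\sum_{\vl\ne r\one}u_{\vl}$, and \eqref{equiv} and \eqref{Pi} give
\[
 \sum_{\vl\ne r\one}4^{s|\vl|_\infty}\norm{u_{\vl}}_0^2\le C\norm{u}_s^2,\qquad
 \norm{u_{\vl}-\Pi u_{\vl}}_0\le C\,2^{(|\vl|-dr)/2}\norm{u_{\vl}}_0.
\]
Let $\vm\in\N_0^j$ consist of the entries of $\vl$ that exceed $r$.
For $m>r$, the operator $E_m$ annihilates $V_{m-1}$. Since $u\in U_n$, it follows that $u_{\vl}=0$ unless $|\vm|\le n$.
This excludes $j=d$, because $d(r+1)>n$. By the Cauchy--Schwarz inequality, it suffices to show
\[
 \sigma_j:=\sum_{\substack{\vm\in\{r+1,r+2,\dots\}^j\\|\vm|\le n}}2^{|\vm|-jr-2s|\vm|_\infty}\le C\,\varepsilon_n^2
 \qquad\text{for }1\le j\le d-1.
\]
With $t=|\vm|_\infty$ and $q=jt-|\vm|$, the summand is $2^{-q}a_{j,t}$, and $q\ge\max\{0,jt-n\}$.
Summing over $q$ with the help of \eqref{count} yields
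\[
 \sigma_j\le C\sum_{t=r}^{\lfloor n/j\rfloor}a_{j,t}+C\sum_{t>n/j}(jt-n+1)^{j-1}\,2^{n-jr-2st}.
\]
As $s>0$, the last sum is at most $C\,2^{n-jr-2sn/j}\le C\,a_{j,\lfloor n/j\rfloor}$.
\end{proof}

\begin{theorem}\label{thm:super}
Assume \ref{A1}--\ref{A3} and $s_d<s<3/2$. Then $K_n\to K$, and $\bar u_n\to\bar u$ in $H^s(\Omega)$.
\end{theorem}
\begin{proof}
For $u_n\in K_n$, \eqref{positive} and Lemma \ref{lem:upper} imply
$\norm{u_n^-}_0\le\norm{u_n-\Pi u_n}_0\le C\,\varepsilon_n\norm{u_n}_s$.
Since $\varepsilon_n\to0$, weak accumulation points are non-negative. Together with \eqref{recovery}, this is the claim.
\end{proof}

\section{Non-feasible limits for $s\le s_d$}

We now construct functions that are large at every node and have a small norm.
The idea is to forget the $d-j$ finest coordinates of each node.
The grid is then covered by $O(2^{jn/d})$ affine subspaces of codimension $j$,
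whereas $U_n$ resolves tubes of width $2^{-n/j}$ around them.
In the critical case, it is essential that this count contains no power of $n$.

\begin{lemma}\label{lem:lift}
Let $\delta>0$. For all sufficiently large $n$, there is $w_n\in U_n$ with
\[
 w_n\ge1\text{ on }G_n,\qquad
 \norm{w_n}_0\le\delta,\qquad
 \norm{w_n}_s+2^{sr}\norm{w_n}_0\le C_\delta\,\varepsilon_n^{-1}.
\]
\end{lemma}
\begin{proof}
Let $1\le j\le d-1$. We denote by $Y_j\subset[0,1]^j$ the union of the grids $X_{\vm}$ over all $\vm\in\N_0^j$ with
$|\vm|+(d-j)\,|\vm|_\infty\le n$.
If $x\in G_n$ and $S\subset\{1,\dots,d\}$ collects $j$ coordinates of $x$ of lowest level, then $x_S:=(x_i)_{i\in S}\in Y_j$.
In the notation of \eqref{count}, the condition on $\vm$ reads $dt\le n+q$. Hence
\begin{align*}
 \#Y_j&\le C\sum_{q\ge0}(q+1)^{j-1}\sum_{0\le t\le(n+q)/d}2^{jt-q}\\
 &\le C\,2^{jn/d}\sum_{q\ge0}(q+1)^{j-1}\,2^{-q(1-j/d)}\le C\,2^{jr}.
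\end{align*}

For $r\le t\le n/j$, take the uniform mesh of $[0,1]^j$ of width $2^{-t}$.
Let $g_t$ be the piecewise multilinear function which is $1$ at the vertices of all closed cells that meet $Y_j$,
and $0$ at the other vertices. Then $0\le g_t\le1$, $g_t=1$ on $Y_j$, and the support of $g_t$ consists of at most
$4^j\,\#Y_j$ cells. We set
\[
 z_t(x):=\sum_{\#S=j}g_t(x_S).
\]
Since $jt\le n$, we have $z_t\in U_n\cap V_{t\one}$. Moreover, $z_t\ge1$ on $G_n$, and
\begin{equation}\label{zt}
 \norm{z_t}_0^2\le C\,2^{-j(t-r)}=C\,4^{-st}a_{j,t}^{-1}.
\end{equation}
Fix $t_0\in\N$, independent of $n$ and $j$, such that \eqref{zt} gives $\norm{z_t}_0\le\delta$ for $t\ge r+t_0$.
For large $n$, we have $r+t_0\le n/(d-1)$. Choose $j$ such that the inner sum in \eqref{eps} is largest, and define
\[
 A:=\sum_{t=r+t_0}^{\lfloor n/j\rfloor}a_{j,t},\qquad
 w_n:=\frac1A\sum_{t=r+t_0}^{\lfloor n/j\rfloor}a_{j,t}\,z_t.
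\]
Each of the $t_0$ omitted terms is at most $C_\delta\,a_{j,r+t_0}$, so $A\ge c_\delta\,\varepsilon_n^2$.
As a convex combination of the $z_t$, the function $w_n$ has the first two properties. Finally, \eqref{sum}, convexity and \eqref{zt} yield
\[
 \norm{w_n}_s^2\le\frac{C}{A^2}\sum_t a_{j,t}^2\,4^{st}\norm{z_t}_0^2\le\frac CA,\qquad
 \norm{w_n}_0^2\le\frac1A\sum_ta_{j,t}\norm{z_t}_0^2\le\frac{C\,4^{-sr}}{A}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sub}
Assume \ref{A1}--\ref{A3} and $0<s<3/2$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $s<s_d$, then $K_n\to H^s(\Omega)$, and $\bar u_n\to\hat u$ in $H^s(\Omega)$.
\item If $s=s_d$, then every $u\in H^s(\Omega)$ which is bounded from below is a weak limit of points $u_n\in K_n$.
However, all strong accumulation points of sequences $u_n\in K_n$ are non-negative.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $w_n$ from Lemma \ref{lem:lift} with $\delta=1$. By \eqref{regimes}, $w_n\to0$ in $H^s(\Omega)$ in case (a).
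In case (b), $w_n$ is bounded in $H^s(\Omega)$ and tends to zero in $L^2(\Omega)$, so $w_n\rightharpoonup0$.
Let $u\ge-M$ with $M\ge0$. By \eqref{recovery}, there are $v_n\in K_n$ with $v_n\to u+M$.
Then $v_n+M(w_n-1)\in K_n$ converges to $u$, strongly in case (a) and weakly in case (b).
Since bounded functions are dense, (a) follows.

Now let $s=s_d$, and let $K_n\ni u_n\to u$ along a subsequence. If $v\in\M$, then $v\in U_n$ and $\Pi v=v$ for large $n$.
By \eqref{positive} and Lemma \ref{lem:upper},
\[
 \norm{u_n^-}_0\le\norm{(u_n-v)-\Pi(u_n-v)}_0\le C\norm{u_n-v}_s.
\]
Thus $\norm{u^-}_0\le C\norm{u-v}_s$ for all $v\in\M$, and $u^-=0$ by density.
\end{proof}

\section{Controls in $L^2$}\label{sec:L2}

For $s=0$, we first show that a different choice of index sets does not save the sign constraint.
Let the sets $\Lambda_n\subset\N_0^d$ in \ref{A2} be replaced by any finite, downward closed sets that are exhausting,
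that is, each multi-index belongs to $\Lambda_n$ for all large $n$.
This admits anisotropic and dimension-adaptive grids.
Let $\vb_n$ be the componentwise maximum of $\Lambda_n$. Then
\[
 \rho_n:=\#G_n\,/\,\#X_{\vb_n}
\]
is the fraction of the enclosing full grid which is kept. For regular sparse grids, $\rho_n\to0$.

\begin{theorem}\label{thm:general}
Let $s=0$, and assume \ref{A1}--\ref{A3} with index sets as above. Then $K_n\to L^2(\Omega)$ if and only if $\rho_n\to0$.
In this case, $\bar u_n\to\hat u$ in $L^2(\Omega)$. Otherwise, the limit of every strongly convergent sequence $u_n\in K_n$ is non-negative.
\end{theorem}
\begin{proof}
We write $\vb=\vb_n$. Let $D=D_n\in\N_0$ be minimal such that the componentwise positive part of $\vb-D\one$ lies in $\Lambda_n$.
By minimality and downward closedness, every $\vl\in\Lambda_n$ has an entry $l_i\le b_i-D$.
Thus every $x\in G_n$ has a coordinate with $b_i\ge D$ and $x_i\in X_{b_i-D}$. Counting nodes gives
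\[
 2^{-dD}\le\rho_n\le2d\,2^{-D}.
\]

Suppose that $\rho_n\to0$, so that $D_n\to\infty$. For each $i$ with $b_i\ge D$, let $g_i$ be piecewise linear on the mesh of width $2^{-b_i}$,
with value $1$ at the vertices of the closed cells that meet $X_{b_i-D}$, and $0$ at the other vertices.
Then $w_n(x):=\sum_ig_i(x_i)$ lies in $U_n$, $w_n\ge1$ on $G_n$, and $\norm{w_n}_0^2\le C\,2^{-D_n}$.
For $v\in\M$, the functions $v+\norm{v}_{L^\infty}w_n$ lie in $K_n$ for large $n$ and converge to $v$. By density, $K_n\to L^2(\Omega)$.

If $\rho_n\not\to0$, we pass to a subsequence on which $D_n=D$ is constant. All entries of $\vb_n$ tend to infinity.
By \eqref{Pi}, the operators $T_n:=\Pi_{\vb_n-D\one}$ are bounded on $V_{\vb_n}\supset U_n$ by a constant $C_D$.
For $u_n\in K_n$, $v\in\M$ and large $n$, \eqref{positive} gives
\[
 \norm{u_n^-}_0\le\norm{(u_n-v)-T_n(u_n-v)}_0\le(1+C_D)\norm{u_n-v}_0 .
\]
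If $u_n\to u$, then $u^-=0$ follows as before.
\end{proof}

We return to regular sparse grids. One might hope that an additional upper bound helps, since the functions $w_n$ above
can violate it. The next theorem shows that it does not.

\begin{theorem}\label{thm:box}
Assume \ref{A1}--\ref{A3} and $s=0$. For every $u\in L^2(\Omega)$, there are $u_n\in U_n$ with
\[
 u_n\to u\text{ in }L^2(\Omega)\qquad\text{and}\qquad\max_{x\in G_n}|u_n(x)|\to0.
\]
Consequently, for real numbers $u_a<u_b$, the minimizers of $J_n$ on $\{u\in U_n:u_a\le u\le u_b\text{ on }G_n\}$ converge strongly to $\hat u$.
\end{theorem}
\begin{proof}
The functions $u$ for which such a sequence exists form a closed subspace. Hence we may assume
$u=v_1\otimes\dots\otimes v_d$ with $v_i\in V_p$, and $n\ge dp$. We use
\begin{equation}\label{MZ}
 \#X_l\le C\,2^l,\qquad \norm{I_lf}_0^2\le C\,2^{-l}\sum_{\xi\in X_l}f(\xi)^2,
\end{equation}
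where the second estimate follows by scaling.

Define $g(\xi):=1-\lev(\xi)/n$ on $X_n$. For $n-dp\le m\le n$, \eqref{MZ} gives
\[
 \norm{I_m(g\,v_i)}_0^2\le C_u\sum_{l=0}^m2^{l-m}\,\frac{(n-l)^2}{n^2}\le\frac{C_u}{n^2}.
\]
Since $\Delta_lv_i=0$ for $l>p$, summation over $l_1$ in the first formula of \eqref{smolyak} shows
\[
 \I_n\bigl(g(x_1)\,u\bigr)=\sum_{l_2,\dots,l_d\le p}I_{n-l_2-\dots-l_d}(g\,v_1)\otimes\Delta_{l_2}v_2\otimes\dots\otimes\Delta_{l_d}v_d .
\]
This tends to zero in $L^2(\Omega)$, and the same holds for the other coordinates.
On $G_n$, we have $\sum_ig(x_i)=d-1+\theta_n(x)$ with $\theta_n(x):=1-|\lev(x)|/n\in[0,1]$. As $\I_nu=u$, we conclude
\[
 \I_n(\theta_nu)\to-(d-1)\,u\qquad\text{in }L^2(\Omega).
\]

It remains to truncate $\theta_n$. The functions $f_n:=\max\{\theta_n-n^{-1/2},0\}\,u$ are uniformly bounded on $G_n$.
They vanish except at nodes with $|\lev(x)|<n-\sqrt n$, and there are at most $C\,n^d\,2^{n-\sqrt n}$ of these.
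By \eqref{MZ}, $\norm{I_{\vl}f_n}_0^2\le C_u\,n^d\,2^{-\sqrt n}$ whenever $n-d<|\vl|\le n$.
The second formula in \eqref{smolyak} has $O(n^{d-1})$ terms, so $\I_nf_n\to0$. Therefore
\[
 u_n:=-\frac1{d-1}\,\I_n\bigl(\min\{\theta_n,n^{-1/2}\}\,u\bigr)\to u,
\]
and $|u_n|\le C_u\,n^{-1/2}$ on $G_n$.

Applying this to $u-(u_a+u_b)/2$ and adding the constant again, we see that the discrete sets with two-sided bounds converge to $L^2(\Omega)$.
\end{proof}

Apart from \eqref{MZ}, this proof only uses that the spaces $V_l\subset C[0,1]$ are nested, contain the constants and have a dense union,
and that the node sets are nested and unisolvent. Thus Theorem \ref{thm:box} also holds for Clenshaw--Curtis sparse grids,
where $V_l$ consists of the polynomials of degree at most $2^l$ and $X_l=\{(1+\cos(i\pi2^{-l}))/2:0\le i\le2^l\}$.
There, \eqref{MZ} follows from the discrete orthogonality of the Chebyshev polynomials.

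As an illustration, take the example of \cite{WW} on the cube: $J(u)=\norm{y+1}_0^2+\alpha\norm{u}_0^2$, where $\alpha>0$ and
$-\Delta y+y=u$ with homogeneous Neumann conditions. Under the constraint $0\le u\le u_b$, the solution is $0$.
The sparse grid solutions converge strongly to the constant $-1/(1+\alpha)$, however small $u_b>0$ is.

\section{An example with critical dimension eight}\label{sec:obst}

Let $s=1$ and $f\in L^2(\Omega)$, and let $\norm{\cdot}_1$ be induced by $(u,v)_1:=\int_\Omega\nabla u\cdot\nabla v+u\,v$. With
\[
 J(u)=J_n(u):=\frac12\norm{u}_1^2-\int_\Omega f\,u,
\]
problem \eqref{P} is an obstacle problem with Neumann boundary conditions. Its solution has a multiplier $\mu\in L^2(\Omega)$ with
\begin{equation}\label{kkt}
 (\bar u,v)_1=\int_\Omega(f+\mu)\,v\quad\forall v\in H^1(\Omega),\qquad
 \mu\ge0,\quad\int_\Omega\mu\,\bar u=0,\quad\norm{\mu}_0\le\norm{f}_0.
\end{equation}
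This is classical: if $u_\gamma$ minimizes $J(u)+\frac\gamma2\norm{u^-}_0^2$, then testing with $u_\gamma^-$ gives
$\norm{\gamma u_\gamma^-}_0\le\norm{f}_0$, and $\gamma u_\gamma^-\rightharpoonup\mu$ as $\gamma\to\infty$.
We have $\mu\ne0$ if and only if $\bar u\ne\hat u$.

\begin{theorem}\label{thm:obstacle}
Assume \ref{A1}, \ref{A2} and $\mu\ne0$, and let $\varepsilon_n$ be given by \eqref{eps} with $s=1$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $2\le d\le7$, then $\varepsilon_n\to0$, and
$c_f\,\varepsilon_n\le\norm{\bar u_n-\bar u}_1\le C\,\varepsilon_n\norm{f}_0$ for all large $n$.
\item If $d=8$, then neither $\bar u$ nor $\hat u$ is a weak accumulation point of $\{\bar u_n\}$ in $H^1(\Omega)$.
\item If $d\ge9$, then $\bar u_n\to\hat u$ in $H^1(\Omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The three cases correspond to $s_d<1$, $s_d=1$ and $s_d>1$. In particular, (c) follows from Theorem \ref{thm:sub}.
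Since $K_n$ is a convex cone, the discrete solution satisfies
\begin{equation}\label{vi}
 \norm{\bar u_n}_1^2=\int_\Omega f\,\bar u_n,\qquad(\bar u_n,v)_1\ge\int_\Omega f\,v\quad\forall v\in K_n.
\end{equation}
Take $w_n$ from Lemma \ref{lem:lift} with $\delta:=\int_\Omega\mu\,/\,(2\norm{\mu}_0)$.
Testing \eqref{kkt} and \eqref{vi} with $w_n-1\in K_n$ yields
\[
 (\bar u_n-\bar u,w_n-1)_1\ge\int_\Omega\mu\,(1-w_n)\ge\frac12\int_\Omega\mu>0.
\]
As $\norm{w_n-1}_1\le C_\delta\,\varepsilon_n^{-1}+1$, we obtain, for large $n$,
\begin{equation}\label{lower}
 \norm{\bar u_n-\bar u}_1\ge c_f\min\{\varepsilon_n,1\}.
\end{equation}

For the upper bound, we combine Lemma \ref{lem:upper} with the argument of Falk \cite{Falk}. Let $h:=2^{-r}\le\varepsilon_n$.
The extension of $\bar u$ by even reflections solves the equation in \eqref{kkt} on a torus, so its $H^2$-norm is at most $C\norm{f}_0$.
We convolve it with an even, non-negative mollifier of radius $h$, apply $\Pi$, and call the result $v_n$.
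This operation is local and reproduces affine functions. By the Bramble--Hilbert lemma,
\[
 \norm{\bar u-v_n}_0+h\norm{\bar u-v_n}_1\le C\,h^2\norm{f}_0.
\]
Moreover, $v_n=\Pi v_n\in K_n$. The difference $e:=\bar u_n-v_n$ satisfies $\Pi e\ge-v_n$ by \eqref{positive},
and $(\bar u_n,e)_1\le\int_\Omega f\,e$ by \eqref{vi}. Using \eqref{kkt} and Lemma \ref{lem:upper}, we find
\begin{align*}
 \norm{e}_1^2&\le(\bar u-v_n,e)_1-\int_\Omega\mu\,e\\
 &\le(\bar u-v_n,e)_1+\int_\Omega\mu\,(\Pi e-e)+\int_\Omega\mu\,(v_n-\bar u)\\
 &\le C\,\varepsilon_n\norm{f}_0\norm{e}_1+C\,\varepsilon_n^2\norm{f}_0^2.
\end{align*}
Hence $\norm{e}_1\le C\,\varepsilon_n\norm{f}_0$. Together with \eqref{lower}, this proves (a).

Finally, let $d=8$ and $\bar u_n\rightharpoonup u^*\in\{\bar u,\hat u\}$ along a subsequence.
Both candidates satisfy $\norm{u^*}_1^2=\int_\Omega f\,u^*$. By \eqref{vi}, the norms converge, so the convergence is strong.
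For $u^*=\bar u$, this contradicts \eqref{lower}, because $\varepsilon_n\asymp1$.
For $u^*=\hat u$, Theorem \ref{thm:sub}(b) gives $\hat u\ge0$, which contradicts $\bar u\ne\hat u$.
\end{proof}

Evaluating \eqref{cases}, we obtain the following exact orders of $\norm{\bar u_n-\bar u}_1$.
They hold for every degree $k$ and every $f$ with $\mu\ne0$, however smooth the solution is:
\begin{enumerate}[label={$d=\arabic*$: },start=2,itemindent=*,noitemsep]
\item $2^{-n/2}$,
\item $\sqrt n\;2^{-n/3}$,
\item $2^{-5n/24}$,
\item $2^{-2n/15}$,
\item $2^{-n/12}$,
\item $2^{-n/28}$.
\end{enumerate}
For comparison, multilinear elements on the full grid of level $r$ have an error $O(2^{-n/d})$ in every dimension,
by the same proof with $\Pi e=e$. Thus, for $d\ge3$, the sparse grid is asymptotically less accurate than one of its own subgrids.
All these statements are asymptotic, and we have not tracked the dependence of the constants on $d$.

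The critical dimension is the same in $H_0^1(\Omega)$. For $d\le7$, weak limits are feasible by Theorem \ref{thm:super}.
For $d\ge8$, let $v\in\M$ be supported in $[2^{-p},1-2^{-p}]^d$ with $p\ge2$; such functions are dense in $H_0^1(\Omega)$.
Set $\chi(\xi):=\min\{1,2^p\xi,2^p(1-\xi)\}$.
In the proof of Lemma \ref{lem:lift}, take $j=4$ and $t=\lfloor(n-dp)/4\rfloor$, and change the values of $g_t$ at the boundary vertices to zero.
For large $n$, the function $z:=\sum_{\#S=4}g_t(x_S)\prod_{i\notin S}\chi(x_i)\ge0$ lies in $U_n\cap H_0^1(\Omega)$
and is at least $1$ at the nodes in the support of $v$. Moreover, $\norm{z}_1\le C\,2^t\norm{z}_0\le C_p\,2^{2n/d-n/4}$.
Hence $v+\norm{v}_{L^\infty}z\in K_n$ converges to $v$, weakly for $d=8$ and strongly for $d\ge9$.

Convergence can be restored in the spirit of \cite{WW}. Add to \eqref{Pn} the constraints $\int_Tu_n\ge0$ for the
$2^{dr}\le2^n$ dyadic cubes $T$ of side $2^{-r}$. Then weak limits are feasible by the proof of \cite[Theorem 3.1]{WW},
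and \eqref{recovery} remains valid. So the modified discrete solutions converge to $\bar u$ for all $d$ and all $0\le s<3/2$.
For the unmodified method, we leave open the identification of the limit problems at $s=s_d$,
and that of the limit sets for two-sided bounds when $0<s\le s_d$.

\begin{thebibliography}{10}

\bibitem{BNR}
V.~Barthelmann, E.~Novak, and K.~Ritter.
High dimensional polynomial interpolation on sparse grids.
\emph{Adv. Comput. Math.}, 12:273--288, 2000.

\bibitem{BGGK}
O.~Bokanowski, J.~Garcke, M.~Griebel, and I.~Klompmaker.
An adaptive sparse grid semi-Lagrangian scheme for first order Hamilton--Jacobi Bellman equations.
\emph{J. Sci. Comput.}, 55:575--605, 2013.

\bibitem{BG}
H.-J. Bungartz and M.~Griebel.
Sparse grids.
\emph{Acta Numer.}, 13:147--269, 2004.

\bibitem{CM}
D.~Cioranescu and F.~Murat.
A strange term coming from nowhere.
In \emph{Topics in the Mathematical Modelling of Composite Materials}, pages 45--93. Birkh\"auser, 1997.

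\bibitem{Falk}
R.~S. Falk.
Error estimates for the approximation of a class of variational inequalities.
\emph{Math. Comp.}, 28:963--971, 1974.

\bibitem{FP}
F.~Franzelin and D.~Pfl\"uger.
Limiting ranges of function values of sparse grid surrogates.
In \emph{Sparse Grids and Applications -- Miami 2016}. Springer, 2018.

\bibitem{Mosco}
U.~Mosco.
Convergence of convex sets and of solutions of variational inequalities.
\emph{Adv. Math.}, 3:510--585, 1969.

\bibitem{Oswald}
P.~Oswald.
\emph{Multilevel Finite Element Approximation: Theory and Applications}.
Teubner, Stuttgart, 1994.

\bibitem{Tem}
V.~Temlyakov.
Constructive sparse trigonometric approximation and other problems for functions with mixed smoothness.
arXiv:1412.8647, 2014.

\bibitem{WW}
D.~Wachsmuth and G.~Wachsmuth.
How not to discretize the control.
arXiv:1603.07099, 2016.

\end{thebibliography}

\end{document}
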